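# DNN-based Topology Optimisation: The Neural Tangent Kernel Delays Checkerboards but Does Not Remove Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Densities generated by a coordinate network are reported to be free of checkerboards, and the Neural Tangent Kernel (NTK) has been proposed as the filter responsible. We determine how long this protection lasts for plane SIMP with bilinear elements of size $h$. For infinitely wide ReLU networks with a spatially invariant embedding, checkerboards cannot cover a fixed fraction of the domain before a time of order $h^{-3}$. This time is sharp, and no positive definite kernel gives permanent protection. For generic loads the gradient flow converges. If the uniform design is stiffer than the best black-and-white design, then for almost every small initial field the limit oscillates from pixel to pixel on a fixed fraction of the domain, uniformly in the kernel and in $h$. For distributed loads and any penalisation exponent, the total variation of the limit diverges as $h$ and the void stiffness tend to zero. In a solvable periodic example, the flow leads from the exactly uniform design to the perfect checkerboard, and wide finite networks follow it.

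## 1 Introduction

The Solid Isotropic Material Penalisation (SIMP) method optimises one density per finite element. With bilinear elements it tends to produce checkerboards, meaning large oscillations between neighbouring pixels that persist under mesh refinement. Díaz and Sigmund [7] explained them by computing the artificially high stiffness of a periodic checkerboard. Jog and Haber [14] related them to an instability of the discretisation. The classical remedy is a density filter, for which existence and mesh convergence were proved by Bourdin [3] and strengthened by Papadopoulos [16].

A more recent approach generates the density with a Deep Neural Network (DNN) [12, 4]. Chandrasekhar and Suresh [4] observed that checkerboards then disappear without any filter. Dupuis and Jacot [9] showed that in the infinite-width limit the NTK [13] enters the dynamics as a squared filter. They made this filter spatially invariant by embedding the coordinates, and argued from its spectrum that explicit filtering is unnecessary. Later discussions have been mainly empirical [21, 17], and mesh dependence has been observed for a related neural method [22].

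To our knowledge, it has not been decided whether the network removes checkerboards or only postpones them. The spectrum of the NTK cannot decide this. High frequencies move slowly, but the sigmoid might saturate before they grow. Nor does the stiffness of a periodic checkerboard show that an optimiser will ever produce one. We answer the question by studying the limits of the nonlinear flow.

### 1.1 Our contribution

- We prove that for generic loads and every positive definite kernel the density converges. Almost every limit satisfies second-order conditions for the unfiltered problem on its grey pixels (Theorem 3.1).

- We show that these conditions rule out smooth, stressed grey regions (Proposition 3.2). We deduce our main result: below an exact compliance threshold, almost every limit oscillates at the pixel scale, whatever the kernel (Theorem 3.3). For distributed loads, we prove that the kernel imposes no length scale for any exponent $p>1$ (Theorem 3.5).

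- We prove that the ReLU NTK does regularise at finite times, for every load, with a length scale of order at least $t^{-1/3}$ (Theorem 3.6).

- We solve a periodic example exactly. It shows that the resulting delay $h^{-3}$ is sharp, and it extends to finite networks (Theorem 4.1).

The proofs are in the appendices.

## 2 Presentation of the method

### 2.1 SIMP method

Divide $\Omega=(0,1)^2$ into $N=n^2$ square pixels $Q_i$ of side $h=1/n$ and centres $z_i$, where $n\ge2$ and $i=(i_1,i_2)$. The displacement space $W\subset H^1(\Omega;\mathbb R^2)$ is defined by requiring given components to vanish on given sides. We assume that it contains no non-zero rigid motion. Its continuous piecewise bilinear fields form the space $W_h$.

For moduli $\kappa,\mu>0$, put $\operatorname{sh}u=\partial_1u_2+\partial_2u_1$ and
$$
e(u,w)=\kappa\operatorname{div}u\operatorname{div}w+\mu(\partial_1u_1-\partial_2u_2)(\partial_1w_1-\partial_2w_2)+\mu\operatorname{sh}u\operatorname{sh}w .
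$$
We write $q_i(u,w)=\int_{Q_i}e(u,w)$ and $q_i(u)=q_i(u,u)$. The SIMP law is
$$
E(s)=E_{\min}+(1-E_{\min})s^p,\qquad p>1,\quad 0<E_{\min}<1 .
$$
For a volume fraction $v\in(0,1)$, the set of designs is $P=\{y\in[0,1]^N:\sum_iy_i=vN\}$. The compliance under a load $F\in W^*$ is
$$
C_h(y)=\max_{w\in W_h}\Big(2F(w)-\sum_iE(y_i)q_i(w)\Big),
$$
and the maximiser is the displacement $u=u(y)$. At an interior node $\nu$ with hat function $\phi_\nu$, the nodal force $F_\nu\in\mathbb R^2$ is defined by $F_\nu\cdot\xi=F(\phi_\nu\xi)$.

Maximising $2F(w)-\int E(y)e(w,w)$ over $W$ defines the exact compliance $C(y)$ of any measurable $y:\Omega\to[0,1]$. For pixel designs, $C_h\le C$. We write $C(v)$ for the compliance of the uniform design, and
$$
C_{\rm bw}=\inf\{C(\mathbf 1_S):|S|=v\}
$$
for the best black-and-white compliance, with arbitrarily fine microstructure allowed.

Oscillations are measured by the roughness and the total variation,
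$$
\mathcal R(y)=\frac1N\sum_{i\sim j}(y_i-y_j)^2,\qquad \operatorname{TV}(y)=h\sum_{i\sim j}|y_i-y_j|,
$$
where the sums run over pairs of pixels sharing an edge. Designs of bounded total variation have $\mathcal R=O(h)$. If instead $\mathcal R\ge c$, then at least $cN/2$ neighbouring pairs differ by at least $\sqrt c/2$.

### 2.2 SIMP with neural networks

Following [9], the network outputs a vector $x\in\mathbb R^N$, and the density is $y_i=\sigma(x_i+\bar b(x))$. Here $\sigma$ is the logistic function and the scalar $\bar b(x)$ is chosen so that $y\in P$. The field $x=0$ gives the uniform design. The Jacobian of $x\mapsto y$ is
$$
D(y)=\operatorname{Diag}(s)-\frac{ss^T}{\sum_js_j},\qquad s_i=y_i(1-y_i).
$$
In the infinite-width limit, gradient flow on the parameters becomes
$$
\dot x=-\Theta\, g(y),\qquad \dot y=-D(y)\,\Theta\, g(y),\qquad g(y)=D(y)\nabla C_h(y),\tag{1}
$$
where $\Theta$ is the Gram matrix of the NTK. The Modified Filtering method of [9], with filter $T$, is the case $\Theta=TT^T$.

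The Gaussian embedding of [9], with infinitely many features, and the torus embedding have input correlations
$$
\rho(z)=e^{-|z|^2/2\ell^2}\qquad\text{and}\qquad\rho(z)=\tfrac12(\cos\omega z_1+\cos\omega z_2),\quad 0<\omega\le2\pi .
$$
We keep $\ell$ and $\omega$ fixed as $h\to0$. Take a standardised, Lipschitz, non-polynomial activation with dual function $\hat{\mathsf a}$ [6], a depth $L\ge2$, and $\alpha^2+\beta^2=1$ with $0<\beta<1$. Then $\Theta_{ij}=\Phi^L(\rho(z_i-z_j))$, where
$$
\Sigma^1=\Phi^1=\beta^2+\alpha^2\rho,\qquad\Sigma^{l+1}=\beta^2+\alpha^2\hat{\mathsf a}(\Sigma^l),\qquad\Phi^{l+1}=\Sigma^{l+1}+\alpha^2\hat{\mathsf a}'(\Sigma^l)\Phi^l.\tag{2}
$$
These Gram matrices are positive definite (Lemma E.1).

## 3 Theoretical analysis

In Sections 3.1 to 3.3, $\Theta$ is an arbitrary symmetric positive definite matrix, which may depend on $h$ in any way.

### 3.1 Limits of the flow

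A pixel is *grey* if $0<y_i<1$. Let $T_y$ be the space of zero-sum vectors supported on the grey pixels. A design is *stationary* if $\nabla C_h(y)\perp T_y$. It is *second-order stationary* if, in addition, the Hessian of $C_h$ is non-negative on $T_y$. Every local minimiser of $C_h$ on $P$ has both properties.

**Theorem 3.1.** *There is a Lebesgue null set $\mathcal N_h\subset W_h^*$, independent of $\Theta$, such that the following holds for every load outside it.*

1. *For every $x(0)$, the density $y(t)$ converges to a stationary design $y(\infty)$.*
2. *For almost every $x(0)$, the limit is second-order stationary.*
3. *Every strict local minimiser of $C_h$ on $P$ is the limit for a non-empty open set of initial fields. This includes every $0$–$1$ design in $P$.*

We call $F\in W^*$ *generic* if its restriction to $W_h$ avoids $\mathcal N_h$ for every $n$.

**Remark:** Any load becomes generic, almost surely, after adding an arbitrarily small smooth random body force. Take smooth fields $f^k$ with dense span in $L^2$, and add $\sum_k\xi_kf^k$, with independent $\xi_k$ uniform on rapidly shrinking intervals around $0$. Finitely many of the $f^k$ span $W_h^*$, so the restriction to each $W_h$ has a density.

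### 3.2 Checkerboards in the limit

The main local fact is that stressed grey material cannot vary slowly on the scale of the mesh.

**Proposition 3.2.** *There are $R\ge2$ and $\delta\in(0,1)$, depending only on $p,\kappa,\mu$, with the following property. Let $y$ be second-order stationary, and let $B$ be an $R\times R$ block of grey pixels with $\max_By\le(1+\delta)\min_By$. Then*
$$
\delta\max_{i\in B}E(y_i)\sqrt{q_i(u)}\ \le\max_{\nu\text{ interior to }B}|F_\nu| .
$$

Under a bounded body force, the stress in such a block is therefore $O(h)$. A limit that is well resolved by the mesh can then make no use of grey material. This leads to our main theorem.

**Theorem 3.3.** *Fix the material parameters, the volume fraction and a load $F\in W^*$.*

1. *For every $\varepsilon>0$ there are $c,h_0>0$ such that, for $h\le h_0$, every second-order stationary design with $C_h(y)\le C_{\rm bw}-\varepsilon$ satisfies $\mathcal R(y)\ge c$.*
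2. *Suppose that $F$ is generic and $C(v)<C_{\rm bw}$. There are $c,h_0,\eta_0>0$ such that, for all $h\le h_0$, all positive definite $\Theta$, and almost every $x(0)$ with $\|x(0)\|_\infty\le\eta_0$,*
$$
\mathcal R(y(\infty))\ge c .
$$

The constant $c$ does not depend on the kernel, so no choice of depth, activation or filter radius in (2) avoids the conclusion. Part 1 also applies to almost every run whose compliance falls below $C_{\rm bw}-\varepsilon$ at some later time.

**Remark:** The threshold in part 1 is exact. For rational $v$, there are finite unions of grid squares with area $v$ and compliance arbitrarily close to $C_{\rm bw}$. On refinements of that grid they are second-order stationary and have $\mathcal R=O(h)$.

The condition $C(v)<C_{\rm bw}$ is open in $F$, because the norms $F\mapsto\sqrt{C(y)}$ are uniformly equivalent. It can be verified by comparing the SIMP law with the Hashin–Shtrikman bound [11], as Bendsøe and Sigmund did in [1].

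**Proposition 3.4.** *Consider a plate under biaxial tension: $u_1=0$ on $\{z_1=0\}$, $u_2=0$ on $\{z_2=0\}$, and $F(w)=\int_\Omega\operatorname{div}w$. If*
$$
v^{p-1}\big(1+(1-v)\kappa/\mu\big)>1\tag{3}
$$
*and $E_{\min}$ is small enough, then $C(v)<C_{\rm bw}$.*

For any $p$ and $v$, condition (3) holds when $\kappa/\mu$ is large. With Poisson ratio $0.3$, it holds for $p=3$, $v=0.9$ in plane strain, and for $p=2$, $v=0.6$ in plane stress. It fails for $p=3$ in plane stress with this Poisson ratio. The results below have no such restriction.

### 3.3 Distributed loads

**Theorem 3.5.** *Let $F(w)=\int f\cdot w$, where $|f|\le f_1$ and $f\cdot\mathbf e\ge f_0>0$ for some unit vector $\mathbf e$. There are $R',\delta',c>0$, depending only on $p,\kappa,\mu,v,f_0,f_1$ and the supports, such that the following holds when $h,E_{\min}\le c$. Every second-order stationary design with $C_h(y)\le2C(v)$ satisfies*
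$$
\operatorname{TV}(y)\ge c\min\big(h^{-1/3},E_{\min}^{-1/2}\big).
$$
*If moreover $E_{\min}\le ch^2$, then an area of at least $(1-v)/2$ is covered by disjoint $R'\times R'$ blocks on which $\max y>(1+\delta')\min y$.*

*If $F$ is generic, both conclusions hold for $y(\infty)$, for every positive definite $\Theta$ and almost every $x(0)$ with $\|x(0)\|_\infty\le(\log2)/(2p)$.*

**Remark:** These results do not conflict with [3, 16]. A classical density filter acts on a variable confined to $[0,1]$. The filter in (1) acts on an unbounded variable, which can grow until it compensates for any attenuation.

### 3.4 Filter radius at finite time

**Theorem 3.6.** *Let $\Theta$ be the ReLU NTK with either embedding, and let $C_0=C_h(y(0))$. There is a constant $A$, depending only on $L$, $\beta$ and the embedding, such that for every load, mesh and time,*
$$
\mathcal R(y(t))\le A\Big(\mathcal R(x(0))+h^2(C_0t)^{2/3}\Big).
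$$

From the uniform start, the discrete $H^1$ seminorm and the total variation are thus $O((C_0t)^{1/3})$, uniformly in $h$. Roughness of order one requires $C_0t\gtrsim h^{-3}$. This gives a rigorous form to the spectral explanation of [9], and is consistent with the clean designs seen after limited training.

**Remark:** Weight decay towards the initialisation makes the protection permanent. For $\dot x=-\Theta g-\gamma x$ with $x(0)=0$, the bound holds at all times with $t$ replaced by $2/\gamma$ (Appendix E).

## 4 An exactly solvable example

Theorem 3.3 allows a null set of initial fields, which could contain the exactly uniform start used in [9]. We now treat that start directly.

Let $n$ be even and $v=\frac12$. In this section $W$ is the space of a periodic cell: it consists of the fields $Sz+w(z)$ with $S$ symmetric and $w$ periodic of mean zero. Put $\chi_i=(-1)^{i_1+i_2}$, and let $\tau=\frac12\big((-1)^{i_1}+(-1)^{i_2}\big)$ on $Q_i$. The load is a uniform biaxial tension with a mesh-scale imperfection of size $\eta$:
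$$
F_\eta(w)=\int\operatorname{div}w+\eta\int\tau\operatorname{sh}w,\qquad0<\eta\le\tfrac12 .
$$
The imperfection may be arbitrarily small, for instance $\eta=e^{-1/h}$. The parameters $p,\kappa,\mu,E_{\min}$ are arbitrary.

**Theorem 4.1.** *Let $\Theta$ be positive definite and invariant under periodic translations of the grid, so that $\Theta\chi=N\vartheta_h\chi$ with $\vartheta_h>0$. Let $x(0)=0$.*

1. *The density converges to the perfect checkerboard $y^{\rm cb}=(1+\chi)/2$. Neighbouring pixels first differ by $\frac12$ at a time*
$$
t_*\asymp\vartheta_h^{-1}\log(1/\eta),
$$
*with constants depending only on $p,\kappa,\mu,E_{\min}$.*
2. *For the ReLU NTK on the full torus ($\omega=2\pi$), we have $\vartheta_h\asymp h^3$.*
3. *Consider a finite network on the full torus with $x=f_\theta-f_{\theta(0)}$, trained by gradient flow. Suppose that its activation, as in Section 2.2, also has a bounded second derivative, like the cosine used in [9]. For every $\varepsilon>0$ there is $t_\varepsilon$ such that, with probability tending to one as the hidden widths tend successively to infinity,*
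$$
\sup_{t\ge t_\varepsilon}\|y(t)-y^{\rm cb}\|_\infty\le\varepsilon .
$$

Theorem 3.6 holds for the periodic cell too, and with $\eta=\frac12$ both of its sides are of order one at time $t_*$. The exponent $2/3$ and the delay $h^{-3}$ are therefore optimal. In this example, changing the kernel only rescales time.

## 5 Conclusion

The NTK slows the formation of checkerboards, but it does not regularise the limit of SIMP. For ReLU networks the guaranteed delay is exactly of order $h^{-3}$. For the loads of Theorems 3.3 and 3.5, the final design has fine-scale structure that no positive definite kernel prevents. Early stopping or weight decay restores a bound independent of the mesh.

We do not claim that checkerboards form under every load. The limit for a point-loaded beam with $p=3$ is not determined here. We have an upper bound on the onset time only in the example of Section 4, and we do not treat adaptive optimisers.

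## A Convergence of the flow

Throughout the appendices, $A$ and $c$ are positive constants that may change from line to line. Unlabelled norms of functions are $L^2$ norms.

Let $K_i$ be the matrix of $q_i$ on $W_h$, and let $K(y)=\sum_iE(y_i)K_i$. Differentiating $C_h=F^TK(y)^{-1}F$ gives $\partial_iC_h=-E'(y_i)q_i(u)$. Stationarity thus means that, for some $\lambda\ge0$,
$$
E'(y_i)q_i(u)=\lambda\quad\text{on all grey pixels}.\tag{4}
$$
For $\zeta\in T_y$, a second differentiation gives
$$
\nabla^2C_h[\zeta,\zeta]=2\sup_{w\in W_h\setminus\{0\}}\frac{\big(\sum_iE'(y_i)\zeta_iq_i(u,w)\big)^2}{\sum_iE(y_i)q_i(w)}-\sum_{i\text{ grey}}E''(y_i)\zeta_i^2q_i(u).\tag{5}
$$
The matrix $D$ extends continuously to $P$, with $D=0$ at $0$–$1$ designs. Elsewhere,
$$
\xi^TD\xi=\frac{\sum_{i,j}s_is_j(\xi_i-\xi_j)^2}{2\sum_js_j}.
$$
Hence $D(y)$ has kernel $T_y^\perp$ and range $T_y$. In particular $g$ is continuous on $P$, and vanishes exactly at the stationary designs.

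**Lemma A.1.** *For loads outside a null set $\mathcal N_h$, the stationary designs are finite in number, and $q_i(u(y))>0$ for all $i$ and all $y\in\{0,1\}^N$.*

*Proof:* Each pixel has a vertex interior to $\Omega$, so $K_i\ne0$. The second property therefore holds outside the finitely many proper subspaces $\{F:K_iK(y)^{-1}F=0\}$, which we exclude.

Let $y$ be stationary, with grey set $G\neq\emptyset$. If $\lambda=0$ in (4), then $K_iu=0$ on $G$. So $u$ is also the displacement of the design obtained by rounding $y$ down, contrary to the second property. Hence $\lambda>0$, and (4) and the volume constraint give
$$
y_i=\big(vN-\#\{j:y_j=1\}\big)\frac{q_i(u)^{-1/(p-1)}}{\sum_{j\in G}q_j(u)^{-1/(p-1)}},\qquad i\in G .
$$
Fix the partition into void, grey and solid pixels. This formula defines a smooth map $Y(u)$ on the open subset of $W_h$ where the $q_i(u)$, $i\in G$, are positive and the resulting values lie in $(0,1)$. The displacement of a stationary design solves $K(Y(u))u=F$.

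The map $u\mapsto K(Y(u))u$ is smooth between spaces of equal dimension. By Sard's theorem, almost every $F$ is a regular value, and then has a countable preimage. There are finitely many partitions, so the stationary set is countable.

This set is also definable in the real exponential field, which is o-minimal [20]. Its coordinate projections are therefore finite unions of points and intervals. Being countable, it is finite. ∎

**Proof of Theorem 3.1.**

**Step 1: convergence.** The map $x\mapsto y$ ignores constants, and is a diffeomorphism from $\mathbf 1^\perp$ onto the relative interior $P^\circ$ of $P$. Since $g$ is bounded, (1) defines a complete smooth flow on $P^\circ$. Along it,
$$
\frac d{dt}C_h(y)=-g^T\Theta g .\tag{6}
$$
Thus $g(y(t))$ is square integrable. It is also uniformly continuous, so it tends to zero. The limit set of $y(t)$ is connected and consists of stationary designs. By Lemma A.1 it is a single point.

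**Step 2: saddles.** We use the centre-stable manifold argument of [15]. We apply it in the variable $y$, because $x(t)$ may diverge.

Let $y^*$ be stationary but not second-order stationary. Then $T=T_{y^*}\ne\{0\}$, so $\sum_js_j>0$ near $y^*$. We have
$$
g=r-s\,\frac{\sum_jr_j}{\sum_js_j},\qquad r_i=-p(1-E_{\min})\,y_i^p(1-y_i)\,q_i(u(y)).
$$
Replace $y_i^p$ by $|y_i|^p$ here and in $K(y)$. Since $p>1$, this extends $Z=-D\Theta g$ to a $C^1$ vector field on a full neighbourhood of $y^*$ in the hyperplane $\sum y_i=vN$.

For $\zeta\in T$ and small $\epsilon$, the kernel of $D(y^*+\epsilon\zeta)$ is $T^\perp$, which contains $\nabla C_h(y^*)$. Therefore
$$
g(y^*+\epsilon\zeta)=D(y^*+\epsilon\zeta)\big(\nabla C_h(y^*+\epsilon\zeta)-\nabla C_h(y^*)\big).
$$
It follows that $dZ(y^*)|_T=-MH$, where $H$ is the Hessian on $T$ and $M=D\Theta D|_T$ is positive definite. The matrix $MH$ is similar to $M^{1/2}HM^{1/2}$, so it has a negative eigenvalue. The derivative of the time-one map of $Z$ at $y^*$ thus has an eigenvalue greater than one.

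We now apply [19, Theorem III.7]. For a $C^1$ local diffeomorphism, the points whose forward orbits stay in a small ball around a fixed point lie in a $C^1$ disc tangent to the centre-stable space. Here this disc has positive codimension. A trajectory converging to $y^*$ lies in it at some integer time, so the basin of $y^*$ is a null set. There are finitely many such $y^*$, which proves part 2.

**Step 3: attractors.** Let $y^*$ be a strict local minimiser. Choose a small closed ball around it that contains no other stationary design, and on whose boundary in $P$ we have $\min C_h>C_h(y^*)$. By (6), trajectories starting close enough to $y^*$ cannot leave this ball. By Step 1 they converge to $y^*$.

Finally, let $y^*\in P$ be a $0$–$1$ design with all $q_i(u)>0$. Since $E'(0)=0$, every $y\in P$ satisfies
$$
\nabla C_h(y^*)\cdot(y-y^*)=E'(1)\sum_{y_i^*=1}q_i(u)(1-y_i)\ge c\|y-y^*\|_1 .
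$$
The last step uses the volume constraint. Hence $y^*$ is a strict local minimiser, a familiar property of SIMP. ∎

## B Instability of smooth grey regions

**Proof of Proposition 3.2.** Suppose that the statement fails for $(R,\delta)=(2k,1/k)$, for every $k\ge2$. The mesh, the load, the supports, $v$ and $E_{\min}$ may all depend on $k$.

**Step 1: blow-up.** Rescale the pixels to unit size, which leaves the forms $q_i$ unchanged, and centre the block $B$ at the origin. Failure of the inequality implies $\lambda>0$ in (4). Put
$$
\bar y=\max_By,\qquad\bar q=\lambda/E'(\bar y),\qquad u_k=u/\sqrt{\bar q}.
$$
Uniformly on $B$, the ratios $E(y_i)/E(\bar y)$, $E'(y_i)/E'(\bar y)$ and $E''(y_i)/E''(\bar y)$ tend to $1$. By (4), $q_i(u_k)\to1$ as well. At nodes interior to $B$ and for unit vectors $\xi$, equilibrium gives
$$
\Big|\sum_i\frac{E(y_i)}{E(\bar y)}q_i(u_k,\phi_\nu\xi)\Big|\le\frac{|F_\nu|}{E(\bar y)\sqrt{\bar q}}\le\frac{1+o(1)}k .
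$$
Subtract a rigid motion so that $u_k$ is orthogonal to rigid motions on one fixed pixel. Then $u_k$ is bounded on every fixed square. A subsequence converges locally to a piecewise bilinear field $U$ on $\mathbb R^2$ such that
$$
q_i(U)=1\ \text{ for all }i,\qquad\sum_iq_i(U,w)=0
$$
for all compactly supported piecewise bilinear $w$.

**Step 2: $U$ is affine.** The equation is a finite convolution system $\mathsf L*U=0$ on $\mathbb Z^2$. Its symbol $\widehat{\mathsf L}(\xi)$ is a Hermitian $2\times2$ matrix. For $b\in\mathbb C^2$, the number $b^*\widehat{\mathsf L}(\xi)b$ is the energy per pixel of the field with nodal values $be^{\mathrm i\xi\cdot\nu}$. If it vanishes, that field is a bounded rigid motion, hence constant. So $\det\widehat{\mathsf L}$ vanishes only at $\xi=0$ modulo $2\pi$.

Multiplying by the adjugate shows that the scalar convolution with symbol $\det\widehat{\mathsf L}$ annihilates $U$. The strain on $Q_i$ is described by finitely many coefficients. Each is a bounded function of $i$ and a finite convolution of the nodal values of $U$, so it is annihilated too. Its Fourier transform is then supported at $0$. It is therefore a bounded polynomial in $i$, that is, a constant.

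The strain is thus periodic. For $l=1,2$, the field $U(z+e_l)-U(z)$ is a rigid motion $b_l+\omega_lz^\perp$. Equality of the mixed differences gives $\omega_1e_2^\perp=\omega_2e_1^\perp$, so $\omega_1=\omega_2=0$. Hence $U$ is affine, and
$$
q_i(U,w)=\int_{Q_i}S:\nabla w
$$
for a constant symmetric matrix $S$ with $|S|\le A(\kappa,\mu)$.

**Step 3: a descent direction.** For an even integer $m$, let $\zeta_i=(-1)^{i_1+i_2}$ on a fixed $m\times m$ block $B_m$, and $\zeta_i=0$ elsewhere. For large $k$ we have $B_m\subset B$, so $\zeta\in T_y$.

We use the cancellation behind the computation of [7]. For bilinear $w$, the integral $\int_{Q_i}\partial_1w$ is the average of the increments of $w$ along the two horizontal edges of $Q_i$. In $\sum_i\zeta_i\int_{Q_i}\partial_1w$, all edges interior to $B_m$ cancel, and $2m$ boundary edges remain. The same holds for $\partial_2w$. By Cauchy–Schwarz,
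$$
\Big(\sum_i\zeta_iq_i(U,w)\Big)^2\le Am\|\nabla w\|_{L^2(B_m)}^2 .
$$
The left side ignores rigid motions, and Korn's inequality on a square is scale invariant. So the right side can be replaced by $A_0m\sum_{B_m}q_i(w)$, with $A_0=A_0(\kappa,\mu)$.

The linear forms $w\mapsto\sum_i\zeta_i\frac{E'(y_i)}{E'(\bar y)}q_i(u_k,w)$ converge to $\sum_i\zeta_iq_i(U,w)$ on the finite-dimensional space of piecewise bilinear fields on $B_m$ modulo rigid motions. Keeping only the pixels of $B_m$ in the denominator of (5), we obtain
$$
\frac{\nabla^2C_h[\zeta,\zeta]}{\bar q\,E''(\bar y)}\le\frac{2E'(\bar y)^2}{E(\bar y)E''(\bar y)}\big(A_0m+o(1)\big)-m^2+o(1).
$$
Now $E'^2\le\frac p{p-1}EE''$. If $m>2A_0p/(p-1)$, the right side is negative for large $k$. This contradicts second-order stationarity. ∎

## C The black-and-white threshold

We first show that designs of small roughness have no artificial stiffness.

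**Lemma C.1.** *Fix $F$ and the material parameters. Let $y^h$ be a sequence of designs with $h\to0$ and $\mathcal R(y^h)\to0$. Let $u_h\in W_h$ and $w_h\in W$ be their discrete and exact displacements. Along a subsequence, $|\nabla w_h|^2$ is equi-integrable and $\|\nabla(u_h-w_h)\|\to0$. Moreover $\sum_\nu|F_\nu|^2\to0$, where the sum is over interior nodes.*

*Proof:* Write $E_h=E(y^h)$, and represent the load as $F(w)=\int S:\nabla w$ with $S\in L^2$. By Korn's inequality $w_h$ is bounded in $H^1$, and we may assume $w_h\rightharpoonup w$.

For a smooth cutoff $0\le\psi\le1$, expanding the gradients gives
$$
e(\psi r,\psi r)=e(r,\psi^2r)+O(|\nabla\psi|^2|r|^2).
$$
Whenever $\psi r\in W$, Korn's inequality then yields
$$
\|\psi\nabla r\|^2\le A\int E_h\,e(r,\psi^2r)+A_\psi\|r\|_{L^2(\operatorname{supp}\psi)}^2,\tag{7}
$$
with $A$ independent of $\psi$.

**Step 1: equi-integrability.** Take $r_h=w_h-w$, which tends to zero weakly in $H^1$ and strongly in $L^2$. Then
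$$
\int E_he(r_h,\psi^2r_h)=F(\psi^2r_h)-\int E_he(w,\psi^2r_h)\le o(1)+A\|\psi\nabla w\|\|\psi\nabla r_h\| .
$$
By (7), $\limsup\|\psi\nabla w_h\|\le A\|\psi\nabla w\|$. Choosing $\psi$ equal to $1$ near $\partial\Omega$, with thin support, shows that no energy concentrates at the boundary.

In the interior we use the decomposition lemma [10, Lemma 1.2]. It states that a bounded sequence in $H^1$ has a subsequence of the form $w_h=\tilde w_h+r_h$, with $|\nabla\tilde w_h|^2$ equi-integrable and $|\{r_h\ne0\}|\to0$. This new $r_h$ also tends to zero weakly in $H^1$. For compactly supported $\psi$,
$$
\int E_he(r_h,\psi^2r_h)=F(\psi^2r_h)-\int_{\{r_h\ne0\}}E_he(\tilde w_h,\psi^2r_h)\to0 .
$$
By (7), $\psi\nabla r_h\to0$ in $L^2$. Together with the boundary estimate, this proves equi-integrability.

**Step 2: translations.** Let $\psi$ have compact support and let $|\xi|\le5h$. Denote translation by $\xi$ with a superscript. Put $r=w_h^\xi-w_h$ and $\phi=\psi^2r$. The equations for $w_h$ and $w_h^\xi$ give
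$$
\int E_he(r,\phi)=\int(S^\xi-S):\nabla\phi-\int(E_h^\xi-E_h)\,e(w_h^\xi,\phi).
$$
Here $\phi$ is bounded in $H^1$. The first term tends to zero by continuity of translations in $L^2$. On $\operatorname{supp}\psi$, the function $E_h^\xi-E_h$ is bounded and has squared $L^2$ norm at most $A\mathcal R(y^h)$. So the second term tends to zero by equi-integrability. Also $\|r\|_{L^2(\operatorname{supp}\psi)}=O(h)$. Thus (7) gives
$$
\sup_{|\xi|\le5h}\|\psi(\nabla w_h^\xi-\nabla w_h)\|\to0 .\tag{8}
$$

**Step 3: approximation.** Define $I_h:W\to W_h$ as in [18]. For each node and component, choose an edge ending at the node, lying on a supported side if that component is constrained at the node. Project the trace on this edge onto affine functions in $L^2$, and evaluate at the node. The construction is local and reproduces affine fields. The trace and Poincaré inequalities give
$$
\|\nabla(w_h-I_hw_h)\|_{L^2(Q_i)}\le A\inf_M\|\nabla w_h-M\|_{L^2(O_i)},
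$$
where $O_i$ is the union of the pixels touching $Q_i$, and $M$ ranges over constant matrices. For any field $G$ and set $O$,
$$
\inf_M\|G-M\|_{L^2(O)}^2=\frac1{2|O|}\int_O\int_O|G(z)-G(z')|^2\,dz\,dz' .\tag{9}
$$
By (8) and (9), the total interpolation error on any compact subset of $\Omega$ tends to zero. The error in the remaining boundary layer is small by Step 1. Céa's lemma now gives $\|\nabla(u_h-w_h)\|\to0$.

Finally, $\int\nabla\phi_\nu=0$ and $\|\nabla\phi_\nu\|\le A$. Hence $|F_\nu|\le A\inf_M\|S-M\|_{L^2(\operatorname{supp}\phi_\nu)}$, and the last claim follows from (9) and continuity of translations. ∎

**Proof of Theorem 3.3.** If part 1 fails, there are second-order stationary designs $y^h$ with $h\to0$, $\mathcal R(y^h)\to0$ and $C_h(y^h)\le C_{\rm bw}-\varepsilon$. Pass to the subsequence of Lemma C.1. Then $|\nabla u_h|^2$ is also equi-integrable, and
$$
C(y^h)-C_h(y^h)=F(w_h-u_h)\to0 .
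$$

**Step 1: grey material carries no energy.** Fix $\theta\in(0,\frac12)$. Call a pixel *active* if $\theta\le y_i^h\le1-\theta$ and $q_i(u_h)\ge\theta h^2$. Tile $\Omega$ by $R\times R$ blocks, leaving an area $O(h)$ uncovered. A block containing an active pixel is of one of two types.

- The oscillation of $y^h$ on the block exceeds $\delta\theta/2$. Then two neighbours in it differ by at least $\delta\theta/(4R)$. There are $o(N)$ such blocks, since $\mathcal R(y^h)\to0$.
- The oscillation is at most $\delta\theta/2$. Then the block is grey and $\max y^h\le(1+\delta)\min y^h$. By Proposition 3.2, it has an interior node with $|F_\nu|\ge\delta E_{\min}\sqrt\theta\,h$. There are $o(N)$ such blocks, since $\sum|F_\nu|^2\to0$.

The active pixels thus have vanishing area, and hence vanishing energy. The other pixels contribute at most $A\theta$ to $\sum_iy_i^h(1-y_i^h)q_i(u_h)$. Since $\theta$ is arbitrary and $\|\nabla(u_h-w_h)\|\to0$,
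$$
\int y^h(1-y^h)\,e(w_h,w_h)\to0 .\tag{10}
$$

**Step 2: rounding.** Write $y=y^h$ and $e_h=e(w_h,w_h)$. By Lyapunov's convexity theorem, there is a measurable set $S$ with
$$
|S|=\int y=v,\qquad\int_S(1-2y)e_h=\int y(1-2y)e_h .
$$
Since $(\mathbf 1_S-y)^2=\mathbf 1_S(1-2y)+y^2$, we get $\int(\mathbf 1_S-y)^2e_h=\int y(1-y)e_h$. Let $w_S$ be the exact displacement of $\mathbf 1_S$. Testing each equilibrium equation with the other displacement gives
$$
C(\mathbf 1_S)-C(y)=\int\big(E(y)-E(\mathbf 1_S)\big)e(w_h,w_S)\le A\Big(\int y(1-y)e_h\Big)^{1/2}.
$$
By (10), $C_{\rm bw}\le C(y^h)+o(1)\le C_{\rm bw}-\varepsilon+o(1)$. This contradiction proves part 1.

**Step 3: the flow.** If $\|x(0)\|_\infty\le\eta_0$, then $|\bar b(x(0))-\sigma^{-1}(v)|\le\eta_0$, so $y_i(0)\ge e^{-2\eta_0}v$. By (6),
$$
C_h(y(\infty))\le C_h(y(0))\le e^{2p\eta_0}C(v).\tag{11}
$$
Choose $\eta_0$ so that the right side is below $C_{\rm bw}$. Part 2 follows from part 1 and Theorem 3.1. ∎

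**Proof of Proposition 3.4.** The uniform design has displacement $z/(2\kappa E(v))$, so $C(v)=1/(\kappa E(v))$.

Let $|S|=v$ and $E_S=E(\mathbf 1_S)$. Put
$$
m=\int\frac1{\kappa E_S+\mu}=\frac v{\kappa+\mu}+\frac{1-v}{\kappa E_{\min}+\mu},\qquad G=\frac1{m(\kappa E_S+\mu)},
$$
so that $\int G=1$. Solve $\Delta\phi=G-1$ with Neumann conditions by a cosine series. Then $w=z/2+\nabla\phi$ belongs to $W$, and $\operatorname{div}w=G$. Parseval's identity gives
$$
\int(\phi_{11}-\phi_{22})^2+4\phi_{12}^2=\int(G-1)^2 .
$$
Using $E_S\le1$ in the shear terms, we obtain
$$
F(w)=1,\qquad\int E_S\,e(w,w)\le\int(\kappa E_S+\mu)G^2-\mu=\frac1m-\mu .
$$
Optimising over multiples of $w$ gives $C_{\rm bw}\ge(1/m-\mu)^{-1}$. As $E_{\min}\to0$,
$$
\frac1m-\mu\to\frac{\kappa v}{1+(1-v)\kappa/\mu},
$$
and (3) says that this limit is smaller than $\kappa v^p$. ∎

## D Distributed loads

**Proof of Theorem 3.5.** The constants here are independent of $h$ and $E_{\min}$. We have $C_h(y)\le2C(v)\le Av^{-p}$, and every non-zero $w\in W_h$ satisfies
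$$
C_h(y)\ge\frac{F(w)^2}{\sum_iE(y_i)q_i(w)} .\tag{12}
$$
Put $\theta=1-v$ and $\delta'=\min(\delta,\theta/4)$. Let $R'$ be a large even multiple of $R$. An $R'\times R'$ block is called *void* if $y=0$ on it, *solid* if $\min y\ge1/(1+\delta')$, and *rough* if $\max y>(1+\delta')\min y$.

**Step 1: every block is void, solid or rough.** Any other block is entirely grey, and Proposition 3.2 applies to all its $R\times R$ sub-blocks. As $|F_\nu|\le f_1h^2$, we get $E(y_i)\sqrt{q_i(u)}\le f_1h^2/\delta$ throughout the block.

Test equilibrium with $w=\psi\mathbf e$, where $\psi$ is the product of two tent functions of height one spanning the block. Since $q_i(w)\le A/R'^2$,
$$
\tfrac14f_0(R'h)^2\le F(w)=\sum_iE(y_i)q_i(u,w)\le AR'f_1h^2/\delta .
$$
We fix $R'$ large enough that this is impossible.

**Step 2: rough blocks.** Tile $\Omega$ by blocks, leaving an area at most $2R'h\le\theta/8$ uncovered. The solid blocks have area at most $(1+\delta')v\le1-3\theta/4$.

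Suppose there are $k$ void blocks. Choose one interior node in each, and insert $w=\sum\phi_\nu\mathbf e$ in (12). This gives $C_h(y)\ge ckh^4/E_{\min}$. The void blocks therefore have area at most $AE_{\min}/h^2$. When $E_{\min}/h^2$ is small, this is at most $\theta/8$, and the rough blocks have area at least $\theta/2$.

**Step 3: total variation.** We no longer assume that $E_{\min}/h^2$ is small. Let $\epsilon$ be a small constant, and let $d=Mh\le\epsilon$, with $M$ a multiple of $4R'$. Suppose that
$$
d\operatorname{TV}(y)\le\epsilon .\tag{13}
$$
Tile $\Omega$ by squares of side $d$, leaving an area at most $2\epsilon$ uncovered. For a union of pixels $O$, let $V(O)$ be the sum of $|y_i-y_j|$ over neighbouring pairs in $O$. Call a square $O$ *quiet* if $V(O)\le\sqrt\epsilon M$. By (13), the other squares have total area at most $\sqrt\epsilon$.

Divide a quiet square into horizontal strips one block wide, and likewise into vertical strips. Call a strip *good* if its variation $V$ is at most $\delta'/10$. In each direction, the proportion of other strips is at most $\epsilon_1=10R'\sqrt\epsilon/\delta'$. We take $\epsilon_1\le\frac18$. Since horizontal and vertical strips cross, $y$ oscillates by at most $3\delta'/10$ on the union of the good strips.

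By Step 1, a block $B$ that is not solid satisfies
$$
\max_By\le\frac2{\delta'}\Big(\max_By-\min_By\Big)\le\frac2{\delta'}V(B).\tag{14}
$$
In a good strip this is at most $\frac15$, whereas a solid block has $y\ge\frac45$. So either all blocks in the good strips are solid, or none is. In the first case the square has mean density at least $(1-\epsilon_1)/(1+\delta')$. For small $\epsilon$, the volume constraint then forces quiet squares of the second kind to cover an area at least $\theta/2$.

In a square of the second kind, (14) and $E(s)\le E_{\min}+s$ give
$$
\sum_{i\text{ in good strips}}E(y_i)\le M^2E_{\min}+AM .
$$
Choose a piecewise linear function $0\le\psi_1(z_1)\le1$ that vanishes at both ends of the square, equals $1$ on its middle half, and varies only on good vertical strips, with slope at most $8/d$. This is possible because at least half the strips in each outer quarter are good. Choose $\psi_2(z_2)$ in the same way.

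The field $\psi_1\psi_2\mathbf e$, extended by zero, belongs to $W_h$, and its gradient is supported on the good strips. Its work is at least $f_0d^2/4$, and its energy is at most $A(E_{\min}+1/M)$. Sum these fields over the squares of the second kind. Then (12) gives
$$
d^2\le A(E_{\min}+h/d),\qquad\text{hence}\qquad d\le A_1d_0,\quad d_0=\max(E_{\min}^{1/2},h^{1/3}).
$$
When $h$ and $E_{\min}$ are small, there is an admissible $d\in(A_1d_0,2A_1d_0]$. For this $d$, inequality (13) must fail. Thus $\operatorname{TV}(y)\ge\epsilon/(2A_1d_0)$.

The statement about the flow follows from (11) and Theorem 3.1. ∎

## E Estimates on the Neural Tangent Kernel

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Phi^L(\rho(z-z'))$. The Sobolev regularity of the ReLU NTK is known on spheres [2, 5]. We derive the version needed for the two embeddings.

**Lemma E.1.** *The Gram matrices of Section 2.2 are positive definite. For ReLU, $\mathcal H$ embeds continuously in $H^{3/2}(\Omega)$. For ReLU on the full torus with $n$ even, $\vartheta_h\asymp h^3$.*

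*Proof:* The function $\hat{\mathsf a}$ and its derivative are non-polynomial power series with non-negative summable coefficients [6]. By (2), the same is true of $\Phi=\Phi^L$ as a function of $\beta^2+\alpha^2\rho$. Hence
$$
\Phi(\rho)=\sum_{k\ge0}b_k\rho^k,\qquad b_k>0 .
$$
Also $\Phi$ is analytic at $\rho=-1$, because $|\beta^2-\alpha^2|<1$.

For the Gaussian embedding, the kernel is the constant $b_0$ plus a function with Fourier transform
$$
\widehat\Theta(\xi)=\sum_{k\ge1}b_k\frac{2\pi\ell^2}ke^{-\ell^2|\xi|^2/2k}.
$$
For the torus embedding, its Fourier coefficients are
$$
\widehat\Theta(\xi)=\sum_{k\ge0}b_k\,\mathbb P(S_k=\xi),\qquad\xi\in\mathbb Z^2,
$$
where $S_k$ is the simple random walk on $\mathbb Z^2$. Both are everywhere positive, which gives positive definiteness.

For ReLU, $\hat{\mathsf a}'(\rho)=1-\arccos(\rho)/\pi$, which lies in $[\frac12,1]$ on $[0,1]$. On that interval we therefore have $1-\Sigma^l\asymp1-\rho$ and $1-\hat{\mathsf a}'(\Sigma^l)\asymp\sqrt{1-\rho}$. All factors in (2) are non-negative and increasing there, so induction gives $\Phi(1)-\Phi(\rho)\asymp\sqrt{1-\rho}$. Taking $\rho=1-1/K$,
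$$
\sum_kb_k\min(1,k/K)\asymp K^{-1/2},\qquad K\ge1.\tag{15}
$$
In particular $\sum_{K\le k<2K}b_k\le AK^{-1/2}$. With the standard bound $\mathbb P(S_k=\xi)\le Ak^{-1}e^{-c|\xi|^2/k}$, dyadic summation gives, for both embeddings,
$$
\widehat\Theta(\xi)\le A\sum_{j\ge0}2^{-3j/2}e^{-c|\xi|^2/2^j}\le A(1+|\xi|)^{-3}.
$$
This proves the embedding in $H^{3/2}(\Omega)$.

On the full torus,
$$
\vartheta_h=\sum_{\xi\in(n/2,n/2)+n\mathbb Z^2}\widehat\Theta(\xi)\le Ah^3 .
$$
For the lower bound, $\Phi$ is Lipschitz near $-1$. Applying the same argument to $\frac12(\Phi(\rho)+\Phi(-\rho))$ shows that, for large $K$, (15) also holds for the sum over even $k$. By the dyadic bound, the terms with $k<K/B$ or $k>BK$ contribute at most $A(BK)^{-1/2}$. For a large fixed $B$ and $K=n^2$, we deduce
$$
\sum_{\substack{k\text{ even}\\ n^2/B\le k\le Bn^2}}b_k\ge c/n .
$$
For these $k$ and large even $n$, the local central limit theorem gives $\mathbb P(S_k=(n/2,n/2))\ge c/n^2$. Hence $\vartheta_h\ge ch^3$. The finitely many remaining values of $n$ are covered by positivity. ∎

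**Proof of Theorem 3.6.** By (1), $x_i(t)=x_i(0)+X_t(z_i)$, where $X_0=0$ and
$$
\dot X_t=-\sum_jg_j\,\Phi(\rho(\cdot-z_j)).
$$
By (6), $\|\dot X_t\|_{\mathcal H}^2=g^T\Theta g=-\frac d{dt}C_h$. Cauchy–Schwarz and Lemma E.1 give
$$
\|X_t\|_{H^{3/2}}^2\le A\|X_t\|_{\mathcal H}^2\le AC_0t .\tag{16}
$$

Triangulate $\Omega_h=[h/2,1-h/2]^2$ by halving the squares whose vertices are the pixel centres. Let $J$ denote piecewise affine interpolation. For grid functions $a,b$,
$$
\int_{\Omega_h}\nabla Ja\cdot\nabla Jb=\sum_{i\sim j}\omega_{ij}(a_i-a_j)(b_i-b_j),\qquad\omega_{ij}\in\{\tfrac12,1\}.
$$
Put $\Gamma=\|\nabla Jy(t)\|$ and $\Gamma_0=\|\nabla Jx(0)\|$. Then $h^2\Gamma^2\asymp\mathcal R(y(t))$ and $h^2\Gamma_0^2\asymp\mathcal R(x(0))$. In particular $h\Gamma\le A$.

Since $\sigma$ is increasing and $\frac14$-Lipschitz, $4(y_i-y_j)^2\le(y_i-y_j)(x_i-x_j)$. Therefore
$$
4\Gamma^2\le\Gamma\Gamma_0+\Gamma\|\nabla(JX_t-X_t)\|_{L^2(\Omega_h)}+\int_{\Omega_h}\nabla Jy\cdot\nabla X_t .
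$$
The fractional interpolation estimate [8] states that $\|\nabla(JX-X)\|\le Ah^{1/2}\|X\|_{H^{3/2}}$. The second term is thus at most $A\Gamma^{1/2}\|X_t\|_{H^{3/2}}$.

The functional $X\mapsto\int_{\Omega_h}\nabla Jy\cdot\nabla X$ has norm at most $\Gamma$ on $H^1(\Omega)$. By Green's formula, the trace theorem and $0\le Jy\le1$, it has norm at most $A$ on $H^2(\Omega)$. By interpolation, its norm on $H^{3/2}(\Omega)$ is at most $A\Gamma^{1/2}$. With (16),
$$
4\Gamma^2\le\Gamma\Gamma_0+A\Gamma^{1/2}(C_0t)^{1/2}.
$$
Hence $\Gamma\le\Gamma_0+A(C_0t)^{1/3}$, which is the claim. The supports were not used, so the proof also covers the periodic cell.

With weight decay, $C_h+\frac\gamma2\|X_t\|_{\mathcal H}^2$ is non-increasing. So (16) holds with $2/\gamma$ in place of $t$, and the rest is unchanged. ∎

## F Solution of the periodic example

**Proof of Theorem 4.1.**

**Step 1: the displacement.** Let $x=a\chi$. By symmetry $\bar b=0$, so the density is $\sigma(a)$ on even pixels and $\sigma(-a)$ on odd pixels. Write $E_\pm=E(\sigma(\pm a))$ and $\bar E=\frac12(E_++E_-)$.

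Let $r=(r_1(z_2),r_2(z_1))\in W_h$ be the periodic zigzag field with $r_1'=\frac12(-1)^{i_2}$ and $r_2'=\frac12(-1)^{i_1}$. Its only strain is $\operatorname{sh}r=\tau$, which equals $\pm1$ on even pixels and $0$ on odd pixels. We claim that
$$
u=\frac z{2\kappa\bar E}+\frac\eta{\mu E_+}\,r .
$$
Indeed, for $w\in W_h$,
$$
\int E(y)\,e(u,w)=\int\frac{E(y)}{\bar E}\operatorname{div}w+\eta\int\tau\operatorname{sh}w .
$$
Moreover $\int\chi\operatorname{div}w=0$. For the periodic part of $w$ this is the edge cancellation of Appendix B, and for the affine part it follows from $\sum\chi_i=0$. The right side is therefore $F_\eta(w)$, which proves the claim. It follows that
$$
q_i(u)=h^2\Big(\frac1{\kappa\bar E^2}+\frac{\eta^2\tau_i^2}{\mu E_+^2}\Big),\qquad C_h=\mathcal L(a):=\frac1{\kappa\bar E}+\frac{\eta^2}{2\mu E_+}.
$$

**Step 2: the flow.** The vector $g$ depends only on the parity of the pixel and has zero sum. Since $g\cdot\chi=\mathcal L'(a)$, we have $g=N^{-1}\mathcal L'(a)\chi$. The line $\mathbb R\chi$ is thus invariant under (1), and
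$$
\dot a=\vartheta_h\,\sigma'(a)\left[\frac{E'(\sigma(a))-E'(\sigma(-a))}{2\kappa\bar E^2}+\frac{\eta^2E'(\sigma(a))}{2\mu E_+^2}\right],\qquad a(0)=0 .
$$
The right side is positive for $a\ge0$. Hence $a(t)\to\infty$ and $y(t)\to y^{\rm cb}$.

The contrast reaches $\frac12$ at $a=\log3$. On $[0,\log3]$ we have $\dot a\asymp\vartheta_h(a+\eta^2)$, because $E''>0$. Integrating gives part 1. Part 2 is in Lemma E.1.

**Step 3: finite networks.** The formulas of Step 1 remain valid at $y^{\rm cb}$, where all $q_i(u)$ are positive. By Step 3 of Appendix A, $y^{\rm cb}$ is a strict local minimiser of $C_h$ on $P$. It therefore has a neighbourhood $O$ in $P$ such that every continuous path starting in $O$, with non-increasing compliance, stays within $\varepsilon$ of $y^{\rm cb}$. Choose $t_\varepsilon$ so that the limiting flow is in the interior of $O$ at that time.

The finite network satisfies $\dot x=-\Theta_{\theta(t)}g$, where $\Theta_{\theta(t)}$ is its empirical NTK. Its compliance is non-increasing. Its flow exists for all time, since $\|\theta(t)-\theta(0)\|^2\le C_0t$.

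We apply [13, Theorem 2], absorbing $\alpha$ into the inputs and the activation. That theorem assumes a Lipschitz activation with bounded second derivative, and a training direction whose norm has a stochastically bounded time integral. It gives $\Theta_{\theta(t)}\to\Theta$ in probability, uniformly on $[0,t_\varepsilon]$, as the widths tend successively to infinity. The hypothesis holds here because $g$ is bounded.

By Grönwall's inequality, $y(t_\varepsilon)\in O$ with probability tending to one. On this event, $y(t)$ stays within $\varepsilon$ of $y^{\rm cb}$ for all $t\ge t_\varepsilon$, however the empirical kernel evolves afterwards. ∎
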